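\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\de}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathscr P}
\newcommand{\CU}{\mathrm C(U)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{One Encounter Kernel for All Continuous Symmetric Games:\\
Dispersed Replicator Populations Approach\\ the Set of Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-time behaviour of the spatially inhomogeneous replicator dynamics of Ambrosio, Fornasier, Morandotti, and Savar\'e, for payoffs that are the product of an encounter kernel and a game. We construct a single smooth, bounded, symmetric, nonnegative kernel in the plane which, for players drifting with a common constant velocity, works for every continuous symmetric two-player game on every compact metric strategy space. If the initial mixed strategies have full support, and the initial distribution has compact support and a logarithmic modulus of continuity in space, then almost every player has infinitely many encounters, and the average gain per encounter from switching to a best reply tends to zero. Consequently the law of the pairs of strategies that meet approaches the set of correlated equilibria, without any averaging in time.

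The construction rests on an explicit open system, in which finitely many streams of players cross a common ground. For all population games with a given bound on the size and the Lipschitz constant of the payoff, this system has a unique steady state, which attracts all solutions exponentially and whose Nash gap we estimate. We also show that the first result is impossible if the ratio between the encounter rates of different pairs stays bounded.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Equilibria and evolutionary dynamics}

An equilibrium describes a population only if some process leads the population to it. The replicator dynamics does so in special classes of games, for instance those with an interior evolutionarily stable state \cite{HS}. In general it does not. In rock--paper--scissors games it may spiral away from the only equilibrium, stable cycles occur in many other games \cite{BP}, and it can even eliminate every strategy used in a correlated equilibrium \cite{Vio}. Impossibility theorems exclude convergence to Nash equilibrium in all games for much larger classes of dynamics \cite{HM03,MPPS}.

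The emergence of equilibria is the question that motivates the work of Ambrosio, Fornasier, Morandotti, and Savar\'e \cite{AFMS}. In their model each player has a position and a mixed strategy, and the strategy follows a replicator equation whose payoffs depend on where the players are. They prove well-posedness and the mean-field limit. Later work has treated more general switching rules, approximation schemes, and the inference of payoffs \cite{MS,AMS,BFS}. Here we return to the motivating question. We show that spatial structure alone can bring about equilibrium, with no change to the replicator rule, and that the same structure can be used for all continuous symmetric two-player games.

\subsection{Spatial replicator dynamics and the Nash gap}

Let $U$ be a compact metric space of pure strategies. A \emph{game} is a continuous function $A\colon U\times U\to\R$, where $A(u,u')$ is the payoff of $u$ against $u'$. The game is symmetric in the sense that both players have this payoff function; no symmetry of $A$ is assumed. We write $(A\sigma)(u)=\int A(u,u')\,\de\sigma(u')$. Players at $x$ and $x'$ meet at the rate $K(x,x')=K(x',x)\ge0$. This is the case $J(x,u,x',u')=K(x,x')A(u,u')$ of \cite{AFMS}.

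If $\Sigma$ is the distribution of the pairs $(x,\sigma)$ of positions and mixed strategies, the payoff function and the encounter rate of a player at $x$ are
\[
F_\Sigma(x)\coloneqq\int K(x,x')\,A\sigma'\,\de\Sigma(x',\sigma')\in\CU,
\qquad
\kappa_\Sigma(x)\coloneqq\int K(x,x')\,\de\Sigma(x',\sigma').
\]
The distribution $\Sigma_t$ is transported by
\begin{equation}\label{eq:model}
\dot x=\int_U e(x,u)\,\de\sigma(u),\qquad
\dot\sigma=\big(F_{\Sigma_t}(x)-\langle F_{\Sigma_t}(x),\sigma\rangle\big)\,\sigma .
\end{equation}
In our convergence results $e$ does not depend on $u$, so the motion receives no information about the game.

Set $\gamma(f,\sigma)\coloneqq\max_Uf-\langle f,\sigma\rangle\ge0$. The \emph{Nash gap} and the \emph{total encounter rate} of $\Sigma$ are
\begin{equation}\label{eq:gap}
\cG(\Sigma)\coloneqq\int\gamma(F_\Sigma(x),\sigma)\,\de\Sigma(x,\sigma),\qquad
\cE(\Sigma)\coloneqq\int\kappa_\Sigma(x)\,\de\Sigma(x,\sigma).
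\end{equation}
The gap vanishes exactly when almost every player uses a best reply, that is, when $\Sigma$ is a Nash equilibrium of the spatial game with payoff $J$. We measure the distance from equilibrium by $\cG/\cE$, the available gain per encounter. This ratio is unchanged if $K$ is multiplied by a positive constant. The play seen by an observer who ignores positions is the \emph{encounter distribution}
\[
\pi_\Sigma\coloneqq\frac1{\cE(\Sigma)}\iint K(x,x')\,\sigma\otimes\sigma'\,\de\Sigma(x,\sigma)\,\de\Sigma(x',\sigma')\in\PP(U\times U).
\]
As observed by Mailath, Samuelson, and Shaked \cite{MSS}, the encounter distribution of an equilibrium with local interactions is a correlated equilibrium \cite{Aum} of the underlying game.

\subsection{Description of the results}

Theorem~\ref{thm:closed} provides one smooth, bounded, Lipschitz kernel $K$ on $\R^2\times\R^2$ such that, with $e\equiv(0,1)$,
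\[
\lim_{t\to\infty}\frac{\cG(\Sigma_t)}{\cE(\Sigma_t)}=0
\qquad\text{for every $U$ and every game $A$,}
\]
while almost every player accumulates infinitely many encounters. The initial datum has to be \emph{dispersed}: it is compactly supported, its mixed strategies have full support, and it has a logarithmic modulus of continuity under horizontal translations. It follows that $\pi_{\Sigma_t}$ approaches the set of correlated equilibria of $A$.

The kernel is assembled from copies of an explicit open system, which players enter and leave. For this system Theorem~\ref{thm:open} gives a unique steady state and global exponential convergence, also for nonlinear payoffs, provided that they are bounded by $\beta$ and $\beta$-Lipschitz for a value $\beta$ fixed in advance. With $L$ streams, $n$ pure strategies, and newcomers who start from the uniform strategy and stay for a time $\Theta$, the steady state satisfies
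\[
\cG/\cE\le 3\beta/L+2(\log n)/\Theta .
\]

These are possibility results, and they have limits. The limit points of $\pi_{\Sigma_t}$ are correlated equilibria; we claim neither that there is only one nor that they are Nash equilibria of $A$. The scales of the open system grow like a tower of exponentials in $L$. In the closed system the encounters become rare and very uneven, with a small part of the population active at any given late time, and we obtain no rate. Unevenness cannot be avoided: by Proposition~\ref{prop:contrast}, for every bound on the ratio of the encounter rates there is a game with three strategies in which convergence fails, whatever the motion.

\subsection{Formal description of the mechanism}

Think of a player as having a range of radius $r$ on a line, and as meeting those whose ranges overlap with theirs. The player moves to the right with speed $v$ for a time $\Theta$.

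Encounters are mutual, so a disturbance can travel upstream. One interaction moves it back by at most $2r$, while the player carries it downstream. If $v$ is large compared with $\mathrm e^{2r}$, transport prevails and the dynamics is a contraction in an exponentially weighted norm. Whatever instabilities the game has are swept away, and a steady spatial pattern remains.

This pattern can be complicated. The replicator rule only ensures that a player does about as well as the best strategy that is constant along the path, which has length $\Theta v\gg r$. Let $V(r)$ be the payoff obtained by best replying to the pattern averaged at scale $r$. The gap of the stream is then roughly $V(r)-V(\Theta v)$. The function $V$ is bounded and essentially decreasing. If there are $L$ streams, and the range of each exceeds the path length of the preceding one, these differences have a bounded sum. The average gap is therefore of order $1/L$.

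\subsection{Comparison with learning in games}

\begin{itemize}
\item The classical procedures that reach correlated equilibria in all finite games \cite{FV,HM00} use specially designed learning rules, and their conclusion concerns time averages of play. Random search procedures such as \cite{FY} approach Nash equilibria, again by a different rule. Here the rule is the replicator equation, and the conclusion concerns the state at each late time.
\item The telescoping over scales is due to Dagan, Daskalakis, Fishelson, and Golowich \cite{DDFG} and to Peng and Rubinstein \cite{PR}, which are the works closest to ours. They show that a mixture of no-regret algorithms, updated lazily and restarted on separated time scales, has small swap regret, and so yields approximate correlated equilibria on time average. We apply their idea to spatial scales. What has to be added is a proof that players who learn continuously, and influence each other in both directions, settle into a steady state. This turns a bound on averages into the statement that players nearly best reply to their current opponents. We also remove the restarts: in Theorem~\ref{thm:closed} nobody is replaced and nothing is forgotten.
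\item Heterogeneous adaptation rates can suppress oscillations in cyclic games \cite{Mas}, and modified replicator rules can stabilize equilibria locally; see \cite{AGS} for such results and their limits. We know of no earlier theorem for the model of \cite{AFMS} that gives convergence to equilibrium without a structural assumption on the game.
\item The use of exponential weights to control instabilities that are carried downstream is classical for travelling waves and open flows \cite{Sat,HuM}.
\end{itemize}

\section{Preliminaries}

\subsection{Notation and exponential tilts}

We write $\|\cdot\|$ for the supremum norm of functions, including $A$, and $\|\cdot\|_\TV$ for the dual norm on measures. The space $\PP(U)$ carries the weak topology unless the total variation norm is mentioned, and integrals of measures are understood by duality with $\CU$. We shall use that $\gamma(f,\sigma)$ is positively homogeneous in $f$, affine in $\sigma$, and satisfies
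\begin{equation}\label{eq:gammaLip}
\gamma(f,\sigma)\le2\|f\|,\qquad
|\gamma(f,\sigma)-\gamma(f',\sigma')|\le2\|f-f'\|+\|f\|\,\|\sigma-\sigma'\|_\TV .
\end{equation}
For $p\in\CU$ and $\sigma\in\PP(U)$ we set
\[
\Lambda_\sigma(p)\coloneqq\log\int_U\mathrm e^p\,\de\sigma,\qquad
p\star\sigma\coloneqq\mathrm e^{p-\Lambda_\sigma(p)}\sigma .
\]
Differentiation shows that $\mathrm D\Lambda_\sigma(p)=p\star\sigma$, and that if $\dot p_t=F_t$ then $\sigma_t=p_t\star\sigma$ solves $\dot\sigma_t=(F_t-\langle F_t,\sigma_t\rangle)\sigma_t$. Thus the strategy of a player is the initial strategy tilted by the \emph{score}, the time integral of the payoff functions met so far.

\begin{lemma}\label{lem:tilt}
For $p,q\in\CU$ and $\sigma,\sigma'\in\PP(U)$,
\[
\|p\star\sigma-q\star\sigma\|_\TV\le\|p-q\|,\qquad
\|p\star\sigma-p\star\sigma'\|_\TV\le2\mathrm e^{2\|p\|}\|\sigma-\sigma'\|_\TV .
\]
\end{lemma}
\begin{proof}
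Let $f=q-p$ and $\sigma_t=(p+tf)\star\sigma$. Then $\|\dot\sigma_t\|_\TV=\int|f-\langle f,\sigma_t\rangle|\,\de\sigma_t$ is at most the standard deviation of $f$ under $\sigma_t$, hence at most $\|f\|$. For the second bound, normalizing two positive measures $m,m'$ gives probability measures at distance at most $2\|m-m'\|_\TV/m(U)$. Apply this to $\mathrm e^p\sigma$ and $\mathrm e^p\sigma'$.
\end{proof}

A group of players who receive the same scores enters the equations only through its mean strategy. This suggests the following notion.

\begin{definition}[Responses and regret]
A \emph{response} is a pair $(\Phi,S)$, where $S\colon\CU\to\PP(U)$ is $1$-Lipschitz for the total variation norm, and $\Phi\colon\CU\to\R$ is differentiable with $\Phi(0)=0$ and $\mathrm D\Phi=S$. For $\Theta>0$, its \emph{regret} on a bounded set $\cK\subset\CU$ is
\[
R_\Theta(\Phi,\cK)\coloneqq\sup_{f\in\cK}\Big(\max_Uf-\frac{\Phi(\Theta f)}\Theta\Big)\in\Big[0,\,2\sup_{f\in\cK}\|f\|\Big].
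\]
\end{definition}

Every $\nu\in\PP(\PP(U))$ defines a response by $\Phi_\nu(p)=\int\Lambda_\sigma(p)\,\de\nu(\sigma)$ and $S_\nu(p)=\int p\star\sigma\,\de\nu(\sigma)$. If $\sigma$ is uniform on a set $U$ with $n$ points, then $R_\Theta(\Lambda_\sigma,\cK)\le(\log n)/\Theta$.

\begin{lemma}\label{lem:regret}
If $\cK\subset\CU$ is compact and $\nu$-almost every $\sigma$ has full support, then
\[
R_\Theta(\Phi_\nu,\cK)\le\int R_\Theta(\Lambda_\sigma,\cK)\,\de\nu(\sigma)\longrightarrow0\qquad\text{as }\Theta\to\infty .
\]
\end{lemma}
\begin{proof}
The inequality is immediate. Given $\varepsilon>0$, choose $\delta>0$ so that every $f\in\cK$ oscillates by at most $\varepsilon$ on balls of radius $\delta$. If $\sigma$ has full support, then by compactness of $U$ all these balls have measure at least some $c>0$. Hence $\Lambda_\sigma(\Theta f)\ge\Theta(\max f-\varepsilon)+\log c$, and $R_\Theta(\Lambda_\sigma,\cK)\to0$. We conclude by dominated convergence.
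\end{proof}

For a game $A$ we use the compact convex set $\cK_A\coloneqq\{Am: m\ge0,\ m(U)\le1\}$.

\subsection{Correlated equilibria}

A \emph{symmetric correlated equilibrium} of $A$ is a measure $\pi\in\PP(U\times U)$, invariant under exchange of the coordinates, such that
\begin{equation}\label{eq:CE}
\int g(u)\big(A(v,u')-A(u,u')\big)\,\de\pi(u,u')\le0
\qquad\text{for all }v\in U,\ g\in\mathrm C(U;[0,1]).
\end{equation}
Equivalently, almost every $u$ is a best reply to the conditional law of $u'$ given $u$.

\begin{lemma}\label{lem:CE}
If $\cG(\Sigma_t)/\cE(\Sigma_t)\to0$ as $t\to\infty$, then every weak limit point of $\pi_{\Sigma_t}$ is a symmetric correlated equilibrium.
\end{lemma}
\begin{proof}
The measure $\pi_\Sigma$ is symmetric because $K$ is. For $\pi=\pi_\Sigma$ the integral in \eqref{eq:CE} equals
\[
\frac1{\cE(\Sigma)}\iint g(u)\big(F_\Sigma(x)(v)-F_\Sigma(x)(u)\big)\,\de\sigma(u)\,\de\Sigma(x,\sigma)\le\frac{\cG(\Sigma)}{\cE(\Sigma)},
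\]
and that integral is weakly continuous in $\pi$.
\end{proof}

\section{Closed and open populations: statement of the results}

\subsection{Closed populations}

Let $e\equiv(0,1)\in\R^2$, let $K$ be bounded and Lipschitz, and let $\bar\Sigma\in\PP(\R^2\times\PP(U))$ have compact support. Denote by $P_t(x)$ the score of a player who started at $x$. Then \eqref{eq:model} becomes
\begin{equation}\label{eq:score}
\dot P_t(x)=\int K(x+te,x'+te)\,A\big(P_t(x')\star\sigma'\big)\,\de\bar\Sigma(x',\sigma'),\qquad P_0=0,
\end{equation}
and $\Sigma_t$ is the image of $\bar\Sigma$ under $(x,\sigma)\mapsto(x+te,P_t(x)\star\sigma)$. By Lemma~\ref{lem:tilt}, \eqref{eq:score} is a globally Lipschitz equation in $\mathrm C_b(\R^2;\CU)$, so it has a unique global solution. If $A$ is Lipschitz, so is $J=KA$, and $\Sigma_t$ is the unique Lagrangian and Eulerian solution of the master equation of \cite{AFMS}.

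\begin{definition}[Dispersed data]\label{def:disp}
A compactly supported $\bar\Sigma\in\PP(\R^2\times\PP(U))$ is \emph{dispersed} if $\sigma$ has full support for $\bar\Sigma$-almost every $(x,\sigma)$, and there is $C_0\ge0$ such that
\begin{equation}\label{eq:disp}
\Big|\int\big(\psi(x+(h,0),\sigma)-\psi(x,\sigma)\big)\,\de\bar\Sigma(x,\sigma)\Big|\le\frac{C_0}{|\log h|},\qquad0<h<\tfrac12,
\end{equation}
for all Borel functions $\psi$ with $|\psi|\le1$ and $|\psi(x,\sigma)-\psi(x,\sigma')|\le\|\sigma-\sigma'\|_\TV$.
\end{definition}

For example, \eqref{eq:disp} holds if the positions have a compactly supported density that is H\"older continuous or of bounded variation, and the strategy is either independent of the position or a function of it that is H\"older continuous in total variation. Some spreading is needed, since a Dirac mass evolves by a time change of the homogeneous replicator equation.

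\begin{theorem}\label{thm:closed}
There is a smooth, bounded, Lipschitz, symmetric function $K\colon\R^2\times\R^2\to[0,\infty)$ with the following property. For every compact metric space $U$, every continuous $A\colon U\times U\to\R$, and every dispersed $\bar\Sigma$, the solution $\Sigma_t$ with $e\equiv(0,1)$ satisfies:
\begin{itemize}
\item[(i)] $\displaystyle\int_0^\infty\kappa_{\Sigma_t}(x+te)\,\de t=+\infty$ for $\bar\Sigma$-almost every $(x,\sigma)$;
\item[(ii)] $\cE(\Sigma_t)>0$ for all large $t$, and $\cG(\Sigma_t)/\cE(\Sigma_t)\to0$ as $t\to\infty$;
\item[(iii)] every weak limit point of $\pi_{\Sigma_t}$ as $t\to\infty$ is a symmetric correlated equilibrium of $A$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:closed}.

\begin{remark}
If the only symmetric correlated equilibrium is $\sigma^*\otimes\sigma^*$, with $\sigma^*$ a Nash equilibrium, then $\pi_{\Sigma_t}\to\sigma^*\otimes\sigma^*$. This applies to the rock--paper--scissors games of Section~\ref{sec:contrast}, in which the homogeneous dynamics fails to converge.

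Two-player games with different payoffs $A_1,A_2$ on $U_1\times U_2$ are covered by letting each player take both roles: $U=U_1\times U_2$ and $A(u,u')=A_1(u_1,u_2')+A_2(u_1',u_2)$. The $(u_1,u_2')$-marginal of each limit point is then a correlated equilibrium of $(A_1,A_2)$.
\end{remark}

\subsection{Open populations}\label{sec:openmodel}

Fix an integer $L\ge1$ and numbers $\Theta,\beta>0$. Define ranges and speeds recursively by
\begin{equation}\label{eq:param}
r_1\coloneqq1,\qquad v_\ell\coloneqq2\beta\,\mathrm e^{2r_\ell},\qquad r_{\ell+1}\coloneqq L(r_\ell+\Theta v_\ell),\qquad\ell=1,\dots,L,
\end{equation}
and put $w\coloneqq r_L+\Theta v_L$, $D\coloneqq6w$, $\Omega\coloneqq[0,D]$. Positions, velocities, and the density of players are
\[
x=(\xi,a,\ell)\in X\coloneqq\R\times[0,\Theta]\times\{1,\dots,L\},\qquad
e(x)=(v_\ell,1,0),\qquad
\de\rho=\frac{\de\xi\,\de a}{L\Theta}\ \text{ for each }\ell .
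\]
Thus $L$ uniform streams cross a strip. Players enter at $a=0$, with mixed strategies distributed according to a given $\nu\in\PP(\PP(U))$, and leave at $a=\Theta$. A state is a measure $\Sigma$ on $X\times\PP(U)$ with first marginal $\rho$.

Let $\phi_\ell$ be the uniform probability density on $[-r_\ell,r_\ell]$, and let $\phi(x,\eta)\coloneqq\phi_\ell(\xi-\eta)$ be the presence of a player at the meeting place $\eta\in\Omega$. Note that $\int\phi(x,\eta)\,\de\rho(x)=1$. At each meeting place the crowd plays a \emph{population game} $\cF\colon\PP(U)\to\CU$, for which we assume
\begin{equation}\label{eq:F}
\|\cF(z)\|\le\beta,\qquad\|\cF(z)-\cF(z')\|\le\beta\|z-z'\|_\TV .
\end{equation}
The strategy distribution of the crowd and the payoff function of a player are
\begin{equation}\label{eq:crowd}
z_\Sigma(\eta)\coloneqq\int\phi(x,\eta)\,\sigma\,\de\Sigma(x,\sigma),\qquad
F_\Sigma(x)\coloneqq\int_\Omega\phi(x,\eta)\,\cF(z_\Sigma(\eta))\,\de\eta .
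\end{equation}
A solution is a family of states $(\Sigma_t)_{t\ge0}$ transported by \eqref{eq:model}, with the inflow just described. If $\cF(z)=Az$ with $\|A\|\le\beta$, this is the model of the Introduction for the symmetric kernel
\begin{equation}\label{eq:K0}
K^\circ(x,x')\coloneqq\int_\Omega\phi(x,\eta)\phi(x',\eta)\,\de\eta .
\end{equation}
Every state has total encounter rate $\cE=\iint K^\circ\,\de\rho\,\de\rho=D$, and $\cG$ is given by \eqref{eq:gap}. Only the players in
\[
X_\Omega\coloneqq\{x\in X:-r_\ell\le\xi\le D+r_\ell\}
\]
interact. Their mass is at most $4D/3$, their encounter rate is at most $1$, and a mass of at least $2D/3$ has rate exactly $1$. We denote by $\cK_\cF$ the closed convex hull of $\{0\}\cup\cF(\PP(U))$.

\begin{theorem}\label{thm:open}
For every compact metric space $U$, every $\cF$ satisfying \eqref{eq:F}, and every $\nu$, the open system has a unique solution from each initial state, and a unique steady state $\Sigma^*$. There is $c=c(L,\Theta,\beta)$ such that, for every solution and every $t\ge\Theta$:
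\begin{itemize}
\item[(i)] for $\rho$-almost every $x$, the conditional laws of $\sigma$ given $x$ under $\Sigma_t$ and $\Sigma^*$ can be coupled so that the two strategies are at total variation distance at most $c\,2^{-t/\Theta}$;
\item[(ii)] $\displaystyle\frac{\cG(\Sigma_t)}{\cE(\Sigma_t)}\le\frac{3\beta}L+2R_\Theta(\Phi_\nu,\cK_\cF)+c\,2^{-t/\Theta}$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:open}. By Lemma~\ref{lem:regret}, the regret term tends to zero as $\Theta\to\infty$ if the range of $\cF$ is equicontinuous and the entering strategies have full support.

\subsection{Comparable encounter rates}

The next result allows any velocity field, even one that depends on the strategies and is chosen with knowledge of the game.

\begin{proposition}\label{prop:contrast}
For every $M\ge1$ there are a game $A$ with three strategies and a fully mixed strategy $\bar\sigma$ with the following property. Let $e(x,u)$ be Lipschitz, let $K$ be bounded, Lipschitz, and symmetric, and let $\Sigma_t$ be a solution of \eqref{eq:model} of total mass one in which all players start from $\bar\sigma$. Suppose that
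\[
c(t)\le K(x,x')\le Mc(t)\qquad\text{for all positions $x,x'$ in the support of $\Sigma_t$,}
\]
where $c$ is positive and continuous with $\int_0^\infty c(t)\,\de t=\infty$. Then $\cG(\Sigma_t)/\cE(\Sigma_t)$ does not tend to zero.
\end{proposition}

The proof is in Section~\ref{sec:contrast}. If instead $\int_0^\infty c<\infty$, conclusion (i) of Theorem~\ref{thm:closed} fails. In particular, for immobile players no kernel with $K(x_0,x_0)>0$ at some point has the property of Theorem~\ref{thm:closed}: it suffices to spread the population over a small ball around $x_0$.

\section{Convergence to equilibrium in the open system}\label{sec:open}

\subsection{Contractivity in a weighted norm}

A \emph{field} is a bounded continuous map $(t,\eta)\mapsto f_t(\eta)$ from $[0,\infty)\times\Omega$ to $\CU$. It generates payoffs and scores by
\[
F[f]_t(x)\coloneqq\int_\Omega\phi(x,\eta)f_t(\eta)\,\de\eta,\qquad
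p[f]_t(x)\coloneqq\int_0^{a\wedge t}F[f]_{t-b}\big(x-b\,e(x)\big)\,\de b .
\]

\begin{lemma}\label{lem:weight}
Suppose that $\|f_s(\eta)-f'_s(\eta)\|\le\delta\mathrm e^\eta$ for all $\eta\in\Omega$ and all $s\in[(t-\Theta)^+,t]$. Then
\[
\|p[f]_t(x)-p[f']_t(x)\|\le\frac{\delta\mathrm e^\eta}{2\beta}\qquad\text{whenever }\phi(x,\eta)\neq0 .
\]
\end{lemma}
\begin{proof}
At the point $x-b\,e(x)$ the two payoffs differ by at most $\delta\mathrm e^{\xi-bv_\ell+r_\ell}$. Integrating in $b$ gives at most $\delta\mathrm e^{\xi+r_\ell}/v_\ell$. If $\phi(x,\eta)\ne0$ then $\xi\le\eta+r_\ell$, and we conclude by the choice of $v_\ell$.
\end{proof}

For later use we work with an arbitrary response $(\Phi,S)$ and study the equation
\begin{equation}\label{eq:field}
f_t(\eta)=\cF\Big(\int_X\phi(x,\eta)\,S\big(p[f]_t(x)\big)\,\de\rho(x)\Big),\qquad t\ge\Theta,\ \eta\in\Omega .
\end{equation}
If $f$ does not depend on time, then neither do $F[f]_t$ and $p[f]_t$ for $t\ge\Theta$. In this section $c$ denotes constants that depend only on $L,\Theta,\beta$.

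\begin{proposition}\label{prop:contr}
Equation \eqref{eq:field} has a unique time-independent solution $f^*$. Let $F^*,p^*$ be its payoff and score. If $f$ is any solution with $\|f_t(\eta)\|\le\beta$ for all $t\ge0$ and $\eta\in\Omega$, then
\begin{equation}\label{eq:expconv}
\sup_{x\in X}\big(\|F[f]_t(x)-F^*(x)\|+\|p[f]_t(x)-p^*(x)\|\big)\le c\,2^{-t/\Theta},\qquad t\ge\Theta .
\end{equation}
The same estimate holds on $[\Theta,T]$ for a solution defined only up to time $T$.
\end{proposition}
\begin{proof}
The map $S$ is $1$-Lipschitz, $\phi(\cdot,\eta)\rho$ is a probability measure, and $\cF$ is $\beta$-Lipschitz. Under the hypothesis of Lemma~\ref{lem:weight}, the right-hand sides of \eqref{eq:field} for $f$ and $f'$ therefore differ by at most $\delta\mathrm e^\eta/2$. The right-hand side is continuous in $\eta$, because $\eta\mapsto\phi(\cdot,\eta)$ is continuous in $L^1(\rho)$. Banach's theorem in $\mathrm C(\Omega;\CU)$, with the norm $\sup_\eta\mathrm e^{-\eta}\|f(\eta)\|$, gives $f^*$.

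For a solution $f$ as in the statement, set $d_n\coloneqq\sup_{t\ge n\Theta}\sup_\eta\mathrm e^{-\eta}\|f_t(\eta)-f^*(\eta)\|$. Then $d_0\le2\beta$, and the same estimate gives $d_{n+1}\le d_n/2$. For $t\ge n\Theta$ with $n\ge1$, the left-hand side of \eqref{eq:expconv} is at most $\mathrm e^D(d_n+\Theta d_{n-1})$. The argument is unchanged if only times $t\le T$ are considered.
\end{proof}

\subsection{The gap of the steady state}

The following estimate is a spatial form of the argument of \cite{DDFG,PR}.

\begin{proposition}\label{prop:gap}
The steady solution satisfies
\begin{equation}\label{eq:gapstar}
\frac1D\int_X\gamma\big(F^*,S(p^*)\big)\,\de\rho\le\frac{3\beta}L+2R_\Theta(\Phi,\cK_\cF).
\end{equation}
For $f$ as in Proposition~\ref{prop:contr} and $t\ge\Theta$,
\begin{equation}\label{eq:gapt}
\frac1D\int_X\gamma\big(F[f]_t,S(p[f]_t)\big)\,\de\rho\le\frac{3\beta}L+2R_\Theta(\Phi,\cK_\cF)+c\,2^{-t/\Theta}.
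\end{equation}
\end{proposition}
\begin{proof}
Write $R=R_\Theta(\Phi,\cK_\cF)$ and extend $f^*$ by zero outside $\Omega$, so that $\int_\R\|f^*\|\le\beta D$. For $\ell=1,\dots,L+1$ set
\[
F_\ell\coloneqq\phi_\ell*f^*,\qquad V_\ell\coloneqq\int_\R\max_UF_\ell(\xi)\,\de\xi .
\]
Then $|V_\ell|\le\beta D$, and $F^*(\xi,a,\ell)=F_\ell(\xi)$ for $\ell\le L$.

A player of stream $\ell$ who enters at $\xi_0$ meets the average payoff function
\[
\bar F_\ell(\xi_0)\coloneqq\frac1\Theta\int_0^\Theta F_\ell(\xi_0+av_\ell)\,\de a\in\cK_\cF .
\]
It vanishes outside $[-w,D+w]$, an interval of length less than $2D$. Along the path of this player the derivative of $\Phi(p^*)$ is $\langle F^*,S(p^*)\rangle$. Hence the payoff earned by the stream is
\begin{equation}\label{eq:earned}
\begin{split}
\Pi_\ell&\coloneqq\frac1\Theta\int_0^\Theta\!\!\int_\R\big\langle F_\ell(\xi),S(p^*(\xi,a,\ell))\big\rangle\,\de\xi\,\de a
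=\int_\R\frac{\Phi(\Theta\bar F_\ell(\xi_0))}\Theta\,\de\xi_0\\
&\ge\int_\R\max_U\bar F_\ell(\xi_0)\,\de\xi_0-2DR .
\end{split}
\end{equation}

Now $\bar F_\ell=\mu_\ell*f^*$, where $\mu_\ell$ is a probability measure supported in $\{|h|\le r_\ell+\Theta v_\ell\}=\{|h|\le r_{\ell+1}/L\}$. A translation by $h$ changes $\phi_{\ell+1}$ by at most $|h|/r_{\ell+1}$ in $L^1$. Therefore $\|\phi_{\ell+1}*\mu_\ell-\phi_{\ell+1}\|_{L^1}\le1/L$. By convexity of the maximum,
\[
\int_\R\max_U\bar F_\ell\ge\int_\R\max_U\,(\phi_{\ell+1}*\mu_\ell*f^*)\ge V_{\ell+1}-\frac{\beta D}L .
\]
Combining this with \eqref{eq:earned} and summing over the streams,
\[
\int_X\gamma\big(F^*,S(p^*)\big)\,\de\rho=\frac1L\sum_{\ell=1}^L(V_\ell-\Pi_\ell)\le\frac{V_1-V_{L+1}}L+\frac{\beta D}L+2DR .
\]
This proves \eqref{eq:gapstar}. Estimate \eqref{eq:gapt} follows from \eqref{eq:expconv} and \eqref{eq:gammaLip}, since the payoffs vanish outside $X_\Omega$.
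\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Fix an initial state. Given a field $f$, assign to each player who is at $x$ at time $t$ the strategy $p[f]_t(x)\star\sigma$, where $\sigma$ is the strategy held at time zero or on entry. This defines states $\Sigma^f_t$, and a new field $\cF(z_{\Sigma_t^f}(\eta))$. The latter is continuous in $(t,\eta)$, by dominated convergence in the integral over the players. Solutions correspond to fixed points of this map. By Lemmas~\ref{lem:tilt} and~\ref{lem:weight}, it is a $\frac12$-contraction for the norm $\sup_{t,\eta}\mathrm e^{-\eta}\|f_t(\eta)\|$. This proves existence and uniqueness.

For $t\ge\Theta$, almost every player present has entered through $a=0$. So the conditional law of the strategy at $x$ is the image of $\nu$ under $\sigma\mapsto p[f]_t(x)\star\sigma$, and $f$ solves \eqref{eq:field} with $S=S_\nu$. Let $\Sigma^*$ be defined in the same way by $p^*$; it is a steady state. Now (i) follows from \eqref{eq:expconv} and Lemma~\ref{lem:tilt}, and it implies that there is no other steady state. Since $\gamma$ is affine in $\sigma$, (ii) is \eqref{eq:gapt}.
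\end{proof}

\section{A universal kernel for closed populations}\label{sec:closed}

We let the population take part in an infinite sequence of \emph{sessions}. Each session imitates an open system for a finite time, with more streams and a much longer stay than the previous one. Three difficulties have to be met. The players remember the earlier sessions. The inflow of a session must be stationary to a very high precision, although the initial datum is unknown. Finally, each session starts with a transient, during which its gap need not be small.

\subsection{A single session}

Let $\T=\R/\mathbb Z$, with Lebesgue measure.

\begin{lemma}\label{lem:session}
For every integer $j\ge1$ and every $\Theta\ge1$ there are numbers $W,T,\kappa>0$ with
\begin{equation}\label{eq:WT}
W\le T/4,\qquad\kappa W\le1,\qquad\kappa T\ge\Theta/4,
\end{equation}
and a smooth function $k_t(\alpha,\alpha')\ge0$ on $[0,T]\times\T^2$, symmetric in $(\alpha,\alpha')$ and vanishing unless $\alpha,\alpha'\in(0,\frac12)$, with the following properties.
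\begin{itemize}
\item[(a)] For all $t$ and $\alpha$, $\int k_t(\alpha,\alpha')\,\de\alpha'\le1$ and $\iint k_t\le2\kappa$. For $t\ge W$, $\iint k_t\ge\kappa/2$.
\item[(b)] The set $\Gamma\coloneqq\{\alpha:\int_0^T\!\int k_t(\alpha,\alpha')\,\de\alpha'\,\de t\ge\Theta/2\}$ has measure at least $1/10$.
\item[(c)] For every $U$, every game with $\|A\|\le j$, and every response $(\Phi,S)$, the solution of
\begin{equation}\label{eq:q}
\dot q_t(\alpha)=\int_\T k_t(\alpha,\alpha')\,A\,S(q_t(\alpha'))\,\de\alpha',\qquad q_0=0,
\end{equation}
satisfies
\[
\int_\T\gamma\big(\dot q_t,S(q_t)\big)\,\de\alpha\le\kappa\Big(\frac5j+2R_\Theta(\Phi,\cK_A)\Big)\qquad\text{for all }t\in[W,T].
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take the open system with parameters $L=j^2$, $\Theta$, and $\beta=j$. Choose $W\ge\Theta$ so that the last term of \eqref{eq:gapt} is at most $1/j$ for $t\ge W$, and let $T\coloneqq4W\Theta$.

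We label players by their entry point, entry time, and stream,
\[
(\xi_0,b,\ell)\in[-w,D+w]\times[0,T]\times\{1,\dots,L\}.
\]
The measure $\de\xi_0\,\de b/(L\Theta)$ on this set has total mass $Z=8wT/\Theta$. Choose a Borel map $\alpha\mapsto(\xi_0,b,\ell)$ on $(0,\frac12)$ that sends $2Z\,\de\alpha$ to this measure. Put $\kappa\coloneqq D/(2Z)=3\Theta/(8T)$, so that \eqref{eq:WT} holds.

We call $\alpha$ \emph{present} at time $t$ if $\alpha\in(0,\frac12)$ and $0\le t-b\le\Theta$. Its position is then $x_t(\alpha)\coloneqq(\xi_0+(t-b)v_\ell,\,t-b,\,\ell)$. The image under $x_t$ of $2Z\,\de\alpha$, restricted to the labels present, is at most $\rho$. For $t\in[\Theta,T]$ it equals $\rho$ on $X_\Omega$. With $K^\circ$ as in \eqref{eq:K0}, define
\[
k^\circ_t(\alpha,\alpha')\coloneqq2Z\,K^\circ\big(x_t(\alpha),x_t(\alpha')\big)
\]
if both labels are present, and $k_t^\circ\coloneqq0$ otherwise. Then $\int k^\circ_t(\alpha,\alpha')\,\de\alpha'\le1$ and $\iint k^\circ_t\le\kappa$, with equality in the latter for $t\ge\Theta$. If $\xi_0\in[w,D-w]$ and $b\in[\Theta,T-\Theta]$, the player has encounter rate $1$ throughout the stay, so $\int_0^T\!\int k_t^\circ(\alpha,\alpha')\,\de\alpha'\,\de t=\Theta$. These labels have measure at least $1/8$.

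Let $q^\circ$ solve \eqref{eq:q}, in integral form, with the kernel $k^\circ$, and let $\dot q_t^\circ$ denote the right-hand side. Set
\[
f_t(\eta)\coloneqq2Z\int_{\{\alpha\text{ present}\}}\phi(x_t(\alpha),\eta)\,A\,S(q^\circ_t(\alpha))\,\de\alpha .
\]
This is a field on $[0,T]$, bounded by $\beta$. For labels present at time $t$ we have $\dot q^\circ_t(\alpha)=F[f]_t(x_t(\alpha))$ and $q^\circ_t(\alpha)=p[f]_t(x_t(\alpha))$, while $\dot q_t^\circ(\alpha)=0$ for the others. Hence $f$ solves \eqref{eq:field} on $[\Theta,T]$ with $\cF(z)=Az$. By \eqref{eq:gapt}, property (c) holds for $k^\circ$ with $4/j$ in place of $5/j$.

It remains to smooth the kernel. It is bounded, and $t\mapsto k^\circ_t$ is continuous in $L^1(\T^2)$. Set it to zero when a label is close to $0$ or $\frac12$, extend it constantly in time outside $[0,T]$, and mollify it, using the same mollifier in $\alpha$ and $\alpha'$. For any $\delta>0$ this gives a smooth symmetric $k\ge0$, with the required support, such that $\int k_t(\alpha,\alpha')\,\de\alpha'\le1$ and $\sup_t\|k_t-k^\circ_t\|_{L^1}\le\delta$. For small $\delta$, (a) holds, and (b) follows from Markov's inequality. With $d(t)\coloneqq\int\|q_t-q^\circ_t\|\,\de\alpha$ we have
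\[
\int_\T\|\dot q_t-\dot q^\circ_t\|\,\de\alpha\le j\,(d(t)+\delta),\qquad\text{hence}\qquad d(t)+\delta\le\delta\mathrm e^{jT}.
\]
By \eqref{eq:gammaLip}, the integral in (c) changes by at most $3j\delta\mathrm e^{jT}$. This is at most $\kappa/j$ for a small $\delta$ that does not depend on $U$, $A$, or $S$.
\end{proof}

\subsection{Averaging over a fast label}

In each session the label of a player will be $\lambda x_1$ modulo $1$, for a large $\lambda$. For dispersed data this label is almost independent of the strategy and of the slow dependence on the position.

\begin{lemma}\label{lem:avg}
Let $\bar\Sigma$ be dispersed, with positions in a strip $Q=\R\times[-r,r]$. Let $\psi(\alpha,x,\sigma)$ be a Borel function on $\T\times Q\times\PP(U)$ that is bounded by $B$, is $B$-Lipschitz in $x_1$, and is $B$-Lipschitz in $\sigma$ for the total variation norm. Then, for $\lambda\ge2$,
\[
\Big|\int\psi(\lambda x_1,x,\sigma)\,\de\bar\Sigma-\int_\T\int\psi(\alpha,x,\sigma)\,\de\bar\Sigma\,\de\alpha\Big|\le B\,\frac{C_0+1}{\log\lambda}.
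\]
Moreover, the law of $x_1$ under $\bar\Sigma$ is absolutely continuous.
\end{lemma}
\begin{proof}
Extend $\psi$ by zero outside $Q$, and let $0<h<1/\lambda$. By \eqref{eq:disp}, the first integral differs from $\int\psi(\lambda x_1+\lambda h,x+(h,0),\sigma)\,\de\bar\Sigma$ by at most $BC_0/\log\lambda$. Replacing $x+(h,0)$ by $x$ in the second argument costs at most $B/\lambda$. Averaging over $h\in(0,1/\lambda)$ gives the estimate. Finally, \eqref{eq:disp} shows that the law of $x_1$ is the limit in total variation of the averages of its translates, which are absolutely continuous.
\end{proof}

\subsection{Construction of the kernel}

Fix $\chi\in\mathrm C^\infty(\T;[0,1])$ that vanishes outside $(\frac12,1)$ and equals $1$ on $[\frac58,\frac78]$. Let $\lambda_0\coloneqq8$. We define by induction integers $\lambda_j$ and smooth kernels $H^j_s(\xi,\xi')$, for $j\ge1$ and $s,\xi,\xi'\in\R$. Given those of index less than $j$, set
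\begin{equation}\label{eq:Thetaj}
M_j\coloneqq1+\sum_{i<j}\int_\R\|H^i_s\|_{\mathrm C^1(\R^2)}\,\de s,\qquad\Theta_j\coloneqq jM_j,\qquad\chi_j(\xi)\coloneqq\chi(\lambda_{j-1}\xi).
\end{equation}
Let $W_j,T_j,\kappa_j,k^j,\Gamma_j$ be given by Lemma~\ref{lem:session} for $j$ and $\Theta_j$. Since $W_j\le T_j/4$, there is a smooth nondecreasing function $\tau_j\colon\R\to[0,T_j]$ with
\begin{equation}\label{eq:tau}
\begin{gathered}
\tau_j=0\ \text{ on }(-\infty,2j+\tfrac14],\qquad\tau_j'\le2W_j\ \text{ on }[2j,2j+1],\qquad\tau_j(2j+1)=W_j,\\
\tau_j'\ge T_j/4\ \text{ on }[2j+\tfrac32,2j+\tfrac72],\qquad\tau_j=T_j\ \text{ on }[2j+4,\infty).
\end{gathered}
\end{equation}
We take for $\lambda_j$ a large multiple of $8\lambda_{j-1}$, and put
\[
H^j_s(\xi,\xi')\coloneqq\tau_j'(s)\,\chi_j(\xi)\chi_j(\xi')\,k^j_{\tau_j(s)}(\lambda_j\xi,\lambda_j\xi'),\qquad\delta_j\coloneqq\frac j{\log\lambda_j}.
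\]
The size of $\lambda_j$ is fixed as follows. In Section~\ref{sec:proof}, $B_j$ stands for finitely many constants, each at least $j$, that are determined by $j$, $M_j$, $\chi_j$, $k^j$, and $\tau_j$ alone. They do not depend on $\lambda_j$, on later choices, or on $U,A,\bar\Sigma$. We require
\begin{equation}\label{eq:lambda}
B_j\delta_j\le1\qquad\text{for each of these constants.}
\end{equation}

Let $H\coloneqq\sum_jH^j$. The kernel $H^j_s(\xi,\xi')$ vanishes unless $2j+\frac14<s<2j+4$ and both $\xi,\xi'$ belong to
\[
I_j\coloneqq\big\{\xi:\ \lambda_{j-1}\xi\in(\tfrac12,1)\ \text{and}\ \lambda_j\xi\in(0,\tfrac12)\ \text{modulo }1\big\}.
\]
Only consecutive sessions overlap in time, and $I_j\cap I_{j+1}=\emptyset$. Therefore
\begin{equation}\label{eq:disjoint}
H_s(\xi,\cdot)=H^j_s(\xi,\cdot)\qquad\text{for }\xi\in I_j,\ s\in[2j,2j+4].
\end{equation}

Finally, we use the second coordinate of the position as a slow clock. Let $\omega\colon\R\to(0,1]$ be smooth, and let $\zeta$ be the increasing diffeomorphism of $\R$ with $\zeta'=\omega(\zeta)$ and $\zeta(0)=0$. Define
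\begin{equation}\label{eq:K}
K(x,x')\coloneqq\zeta'(m)\,H_{\zeta(m)}(x_1,x_1'),\qquad m\coloneqq\frac{x_2+x_2'}2 .
\end{equation}
We choose $\omega$ so that $K$ is bounded and Lipschitz and so that, for every $j$,
\begin{equation}\label{eq:slow}
\begin{gathered}
|\zeta(t+m)-\zeta(t)|\le\frac14,\qquad
\sup_{\R^2}\Big|\frac{\zeta'(t+m)}{\zeta'(t)}H_{\zeta(t+m)}-H_{\zeta(t)}\Big|\le\delta_j\\
\text{whenever }\zeta(t)\in[2j,2j+4]\text{ and }|m|\le j .
\end{gathered}
\end{equation}
To see that this is possible, suppose that $\omega+|\omega'|\le\eta_j\le1/(4j)$ on $[2j-1,2j+5]$. Since $(\log\zeta')'=\omega'(\zeta)$, both $\zeta$ and $\log\zeta'$ change by at most $j\eta_j$ between $t$ and $t+m$. The function $H$ vanishes for $s\le2$, and $H$ and its first derivatives are bounded for $s$ in compact sets. Hence all the requirements hold if the $\eta_j$ are small enough. Any prescribed bounds $\eta_j>0$ are met by $\omega(s)=\int_s^\infty g$, with $g$ smooth, positive, and sufficiently small.

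\subsection{Proof of Theorem~\ref{thm:closed}}\label{sec:proof}

Fix $U$, $A$, and $\bar\Sigma$. We use the time $s=\zeta(t)$ and write $p_s\coloneqq P_t$. Equation \eqref{eq:score} becomes
\begin{equation}\label{eq:ps}
\partial_sp_s(x)=\int\tilde H_s(x,x')\,A\big(p_s(x')\star\sigma'\big)\,\de\bar\Sigma(x',\sigma'),\qquad
\tilde H_s(x,x')\coloneqq\frac{K(x+te,x'+te)}{\zeta'(t)} .
\end{equation}
We have $\cG(\Sigma_t)=\zeta'(t)G(s)$ and $\cE(\Sigma_t)=\zeta'(t)E(s)$, where
\[
G(s)\coloneqq\int\gamma\big(\partial_sp_s(x),p_s(x)\star\sigma\big)\,\de\bar\Sigma,\qquad
E(s)\coloneqq\iint\tilde H_s\,\de\bar\Sigma\,\de\bar\Sigma .
\]
By Lemma~\ref{lem:avg}, $\bar\chi_j\coloneqq\int\chi_j(x_1)\,\de\bar\Sigma$ tends to $\int_\T\chi\ge\frac14$. From now on $j$ is so large that $\|A\|\le j$, $C_0+1\le j$, $\bar\chi_j\ge\frac15$, and the initial positions lie in $Q_j\coloneqq\R\times[-j,j]$. The error in Lemma~\ref{lem:avg} for $\lambda=\lambda_j$ is then at most $B\delta_j$, and \eqref{eq:slow} gives
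\begin{equation}\label{eq:Htilde}
|\tilde H_s(x,x')-H_s(x_1,x_1')|\le\delta_j\qquad\text{for }x,x'\in Q_j,\ s\in[2j,2j+4].
\end{equation}

\medskip\noindent\emph{Step 1: the earlier sessions.}
Let $x\in Q_j$. Write $p_{2j}(x)$ as the integral of \eqref{eq:score} over $0\le t\le\zeta^{-1}(2j)$ and insert \eqref{eq:K}. For each fixed $x'$, substitute $s'=\zeta(t+m)$ with $m=(x_2+x_2')/2$. By \eqref{eq:slow} we have $s'\le2j+\frac14$, so only sessions of index less than $j$ contribute. The variable $x_1$ appears only as an argument of $H$. Hence, by \eqref{eq:Thetaj},
\begin{equation}\label{eq:past}
\|p_{2j}(x)\|\le\|A\|M_j,\qquad\|\partial_{x_1}p_{2j}(x)\|\le\|A\|M_j\qquad\text{for }x\in Q_j .
\end{equation}

\medskip\noindent\emph{Step 2: the response of the population.}
For $q\in\CU$ define
\begin{align*}
S_j(q)&\coloneqq\frac1{\bar\chi_j}\int\chi_j(x_1)\,\Big[\big(p_{2j}(x)+\chi_j(x_1)q\big)\star\sigma\Big]\,\de\bar\Sigma,\\
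\Phi_j(q)&\coloneqq\frac1{\bar\chi_j}\int\Big[\Lambda_\sigma\big(p_{2j}(x)+\chi_j(x_1)q\big)-\Lambda_\sigma\big(p_{2j}(x)\big)\Big]\,\de\bar\Sigma .
\end{align*}
Since $0\le\chi_j\le1$, the pair $(\Phi_j,S_j)$ is a response. If $f\in\cK_A$, then $\chi_jf\in\cK_A$. As $\Lambda_\sigma$ is $1$-Lipschitz and vanishes at $0$,
\[
\Lambda_\sigma(p_{2j}+\Theta_j\chi_jf)-\Lambda_\sigma(p_{2j})\ge\Theta_j\big(\chi_j\max_Uf-R_{\Theta_j}(\Lambda_\sigma,\cK_A)\big)-2\|p_{2j}\| .
\]
From \eqref{eq:past}, the identity $\Theta_j=jM_j$, and Lemma~\ref{lem:regret} we obtain
\[
R_{\Theta_j}(\Phi_j,\cK_A)\le5\int R_{\Theta_j}(\Lambda_\sigma,\cK_A)\,\de\bar\Sigma+\frac{10\|A\|}j\longrightarrow0 .
\]
Let $q$ solve \eqref{eq:q} with the kernel $k^j$, the game $\bar\chi_jA$, and the response $(\Phi_j,S_j)$. Then $\|\dot q_t(\alpha)\|\le j$ and $\|q_t(\alpha)\|\le jT_j$. Since $\cK_{\bar\chi_jA}\subset\cK_A$, Lemma~\ref{lem:session} and \eqref{eq:gammaLip} give
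\begin{equation}\label{eq:qgap}
\int_\T\gamma\big(\dot q_t,S_j(q_t)\big)\,\de\alpha\le
\begin{cases}4\|A\|\kappa_j,&0\le t\le W_j,\\ \varepsilon_j\kappa_j,&W_j\le t\le T_j,\end{cases}
\end{equation}
where $\varepsilon_j\coloneqq5/j+2R_{\Theta_j}(\Phi_j,\cK_A)\to0$.

\medskip\noindent\emph{Step 3: comparison with the averaged session.}
For $s\in[2j,2j+4]$ and $x\in Q_j$ set
\[
\hat p_s(x)\coloneqq p_{2j}(x)+\chi_j(x_1)\,q_{\tau_j(s)}(\lambda_jx_1).
\]
By the definitions of $q$ and $S_j$, for each $u\in U$ we have
\[
\partial_s\hat p_s(x)(u)=\int_\T\int\psi(\alpha,x',\sigma')\,\de\bar\Sigma(x',\sigma')\,\de\alpha,
\]
where
\[
\psi(\alpha,x',\sigma')=\tau_j'(s)\chi_j(x_1)\chi_j(x_1')\,k^j_{\tau_j(s)}(\lambda_jx_1,\alpha)\,
A\Big(\big(p_{2j}(x')+\chi_j(x_1')q_{\tau_j(s)}(\alpha)\big)\star\sigma'\Big)(u).
\]
By \eqref{eq:past} and Lemma~\ref{lem:tilt}, this function of $(\alpha,x',\sigma')$ satisfies the hypotheses of Lemma~\ref{lem:avg} with a constant $B_j$, uniformly in $(s,x,u)$. Note that $\lambda_j$ enters only through the frozen parameter $\lambda_jx_1$, so it does not affect the constant. Replacing $\alpha$ by $\lambda_jx_1'$, we get
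\[
\Big\|\partial_s\hat p_s(x)-\int H^j_s(x_1,x_1')\,A\big(\hat p_s(x')\star\sigma'\big)\,\de\bar\Sigma\Big\|\le B_j\delta_j .
\]
If $x_1\in I_j$, then \eqref{eq:ps}, \eqref{eq:Htilde}, and \eqref{eq:disjoint} show that $p_s(x)$ satisfies the same inequality. The integral involves only points with $x_1'\in I_j$, the kernel $H^j$ is bounded by a constant $B_j$, and $\hat p_{2j}=p_{2j}$. Lemma~\ref{lem:tilt} and Gronwall's lemma, in the supremum norm over $\{x\in Q_j:x_1\in I_j\}$, give on this set
\begin{equation}\label{eq:close}
\|p_s(x)-\hat p_s(x)\|+\|\partial_sp_s(x)-\partial_s\hat p_s(x)\|\le B_j\delta_j,\qquad s\in[2j,2j+4].
\end{equation}

\medskip\noindent\emph{Step 4: gap and encounter rate of one session.}
For $s\in[2j,2j+4]$ let $G_j(s)$ be the part of the integral $G(s)$ over $\{x_1\in I_j\}$, and let $N_j(s)\coloneqq\kappa_j\tau_j'(s)$. We use \eqref{eq:close}, \eqref{eq:gammaLip}, and $\gamma\ge0$, then Lemma~\ref{lem:avg} and the fact that $\gamma$ is affine in its second argument. With $q$ and $\dot q$ evaluated at time $\tau_j(s)$, this gives
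\begin{align*}
G_j(s)&\le\tau_j'(s)\int\chi_j(x_1)\,\gamma\big(\dot q(\lambda_jx_1),\hat p_s(x)\star\sigma\big)\,\de\bar\Sigma+B_j\delta_j\\
&\le\tau_j'(s)\,\bar\chi_j\int_\T\gamma\big(\dot q(\alpha),S_j(q(\alpha))\big)\,\de\alpha+B_j\delta_j .
\end{align*}
For $s\le2j+1$ we have $N_j(s)\le2\kappa_jW_j\le2$, and for $s\ge2j+1$ we have $\tau_j(s)\ge W_j$. By \eqref{eq:qgap} and \eqref{eq:lambda}, in both cases
\begin{equation}\label{eq:Gj}
G_j(s)\le\varepsilon_jN_j(s)+8\|A\|+1 .
\end{equation}

Lemma~\ref{lem:avg} also gives, for every $x$,
\begin{equation}\label{eq:rate}
\int H^j_s(x_1,x_1')\,\de\bar\Sigma(x',\sigma')\ge\tau_j'(s)\,\chi_j(x_1)\,\bar\chi_j\int_\T k^j_{\tau_j(s)}(\lambda_jx_1,\alpha)\,\de\alpha-B_j\delta_j .
\end{equation}
Integrating in $x$ and applying the lemma once more,
\[
\iint H^j_s\,\de\bar\Sigma\,\de\bar\Sigma\ge\tau_j'(s)\,\bar\chi_j^2\iint k^j_{\tau_j(s)}-1 .
\]
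For $s\ge2j+1$, Lemma~\ref{lem:session}(a) then yields
\begin{equation}\label{eq:Ej}
\iint H^j_s\,\de\bar\Sigma\,\de\bar\Sigma\ge\frac{N_j(s)}{50}-1 .
\end{equation}
This also holds for $s\le2j+1$, where the right-hand side is negative.

\medskip\noindent\emph{Step 5: proof of (ii) and (iii).}
Let $s\in[2j,2j+2]$, with $j$ so large that the previous steps apply to $j-1$ as well. Then $H_s=H^{j-1}_s+H^j_s$. Put $N(s)\coloneqq N_{j-1}(s)+N_j(s)$. A player with $x_1\notin I_{j-1}\cup I_j$ has $\|\partial_sp_s(x)\|\le j\delta_j\le1$ by \eqref{eq:Htilde}, so such players contribute at most $2$ to $G(s)$. From \eqref{eq:Gj}, \eqref{eq:Ej}, and \eqref{eq:Htilde},
\[
G(s)\le\max\{\varepsilon_{j-1},\varepsilon_j\}\,N(s)+16\|A\|+4,\qquad E(s)\ge\frac{N(s)}{50}-3 .
\]
By \eqref{eq:tau}, $\tau'_{j-1}(s)\ge T_{j-1}/4$ if $s\le2j+\frac32$, and $\tau_j'(s)\ge T_j/4$ otherwise. With \eqref{eq:WT} this gives
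\[
N(s)\ge\frac{\min\{\Theta_{j-1},\Theta_j\}}{16}\ge\frac{j-1}{16}.
\]
Hence $E(s)>0$ for large $s$, and $G(s)/E(s)\to0$. This is (ii), and (iii) follows from Lemma~\ref{lem:CE}.

\medskip\noindent\emph{Step 6: proof of (i).}
Let
\[
I_j'\coloneqq\big\{\xi:\ \lambda_{j-1}\xi\in[\tfrac58,\tfrac78]\ \text{and}\ \lambda_j\xi\in\Gamma_j\ \text{modulo }1\big\}.
\]
If $x\in Q_j$ and $x_1\in I_j'$, then \eqref{eq:Htilde} and \eqref{eq:rate} give
\[
\int_0^\infty\kappa_{\Sigma_t}(x+te)\,\de t\ge\int_{2j}^{2j+4}\!\!\int\tilde H_s(x,x')\,\de\bar\Sigma(x',\sigma')\,\de s\ge\frac{\Theta_j}{10}-8 .
\]
So it suffices to show that almost every $x_1$ belongs to infinitely many $I_j'$. The set $I_j'$ has period $1/\lambda_{j-1}\to0$. Since $\lambda_j$ is a multiple of $8\lambda_{j-1}$, it fills a fraction $|\Gamma_j|/4\ge1/40$ of each period. Thus for every $n$ the set $\bigcup_{j\ge n}I_j'$ fills at least $1/40$ of every interval. By Lebesgue's density theorem its complement is a null set. The law of $x_1$ is absolutely continuous by Lemma~\ref{lem:avg}, and the proof is complete. \qed

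\section{Failure of convergence for comparable encounter rates}\label{sec:contrast}

Let $U=\mathbb Z/3\mathbb Z$ and $b>0$, and consider the rock--paper--scissors game
\begin{equation}\label{eq:RPS}
(Am)_u=m_{u-1}-b\,m_{u+1},\qquad m\in\R^U .
\end{equation}

\begin{lemma}\label{lem:RPS}
The only symmetric correlated equilibrium of \eqref{eq:RPS} is the uniform measure.
\end{lemma}
\begin{proof}
For the row $m=\pi(u,\cdot)$, the conditions $(Am)_u\ge(Am)_{u\pm1}$ read
\[
(1+b)m_{u-1}-b\,m_{u+1}-m_u\ge0,\qquad m_{u-1}-(1+b)m_{u+1}+b\,m_u\ge0 .
\]
Adding $b$ times the first to the second gives $m_{u-1}\ge m_{u+1}$. By symmetry, $\pi(u,u-1)\ge\pi(u+1,u)$ for every $u$. Going around the cycle, all off-diagonal entries are equal. The two conditions then force the diagonal entries to have the same value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contrast}]
Take $b=16M^2$ in \eqref{eq:RPS}, $N^0=(16M,4,4)$, and $\bar\sigma$ proportional to $\exp(AN^0)$. After the change of time $t\mapsto\int_0^tc$, we may assume that the encounter rates of all pairs lie in $[1,M]$. Let
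\[
z(t)\coloneqq\int\sigma\,\de\Sigma_t,\qquad N(t)\coloneqq N^0+\int_0^tz(s)\,\de s,\qquad\varrho(t)\coloneqq\max_u\frac{N_u(t)}{N_{u-1}(t)} .
\]
The strategy of each player is proportional to $\exp(A\tilde N)$, where $\tilde N$ is $N^0$ plus the cumulative play of that player's opponents. It satisfies $N\le\tilde N\le MN$ componentwise.

We claim that $\varrho>2M$ at all times. Initially $\varrho=4M$. Suppose that $2M\le\varrho(t)\le4M$, with the maximum attained at $u$. Then $N_{u-1}\le N_u/(2M)$ and $N_{u+1}\le4MN_u$, so that $t\le\sum_vN_v\le6MN_u$. For every player,
\[
(A\tilde N)_{u+1}-(A\tilde N)_{u-1}=(1+b)\tilde N_u-b\tilde N_{u-1}-\tilde N_{u+1}\ge\Big(\frac b2-4M^2\Big)N_u=4M^2N_u\ge\frac t2 .
\]
Hence $z_{u-1}(t)\le\mathrm e^{-t/2}$. At almost every such time,
\[
\frac{\de}{\de t}\log\varrho\ge-\frac{z_{u-1}}{N_{u-1}}\ge-\frac{\mathrm e^{-t/2}}4 .
\]
Since $\int_0^\infty\frac14\mathrm e^{-t/2}\,\de t=\frac12<\log2$, the function $\varrho$ cannot descend from $4M$ to $2M$. This proves the claim.

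Suppose now that $\cG(\Sigma_t)/\cE(\Sigma_t)\to0$. By Lemmas~\ref{lem:CE} and~\ref{lem:RPS}, the first marginal of $\pi_{\Sigma_t}$ tends to the uniform measure. This marginal is proportional to $\int\kappa_{\Sigma_t}(x)\,\sigma\,\de\Sigma_t$, which lies between $z(t)$ and $Mz(t)$. Therefore $\limsup_{t\to\infty} z_u/z_{u-1}\le M$ for each $u$. It follows that all the $N_u$ tend to infinity and that $\limsup_{t\to\infty}\varrho\le M$, which contradicts the claim.
\end{proof}

\end{document}
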